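\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}

\title[Canonical smoothing and mollification]{When is the canonical smoothing of a ReLU neural network a mollification?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The canonical smoothing $\cN_\eps$ of a ReLU network keeps its parameters and smooths its activation function. It can destroy monotonicity, on which the well-posedness of learning-informed PDEs rests, whereas convolution with a probability density cannot. We ask whether the two operations can be made to coincide by choosing the network that represents a given function. For every piecewise polynomial smoothing the answer is yes: there is a density $\rho$ on $\R^k$ such that every continuous piecewise affine map $F$ is realized by a network with $\cN_\eps=\rho_\eps*F$ on all of $\R^k$, for all $0<\eps\le1$ simultaneously. For a fixed smoothing the depth is $O(\log k)$, which is optimal, and in fixed dimension the size is polynomial in the number of affine pieces. For the Softplus function and $k\ge2$, no density serves all $F$. The smoothing by the standard mollifier is more rigid still: it can keep a planar gradient field a gradient field for small $\eps$ only if that field is realizable with one hidden layer. As an application of the positive result, we restore uniqueness for canonically smoothed monotone semilinear systems.
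\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
This paper is motivated by the regularized state equation
\begin{equation}\label{E}\tag{$E_\eps$}
\left\{\begin{aligned}
-\Delta y+\cN_\eps(\cdot,y)&=u&&\text{in }\Omega,\\
y&=0&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
which appears in the optimal control of learning-informed PDEs \cite{DHP,DHPV}. Here $\Omega\subset\R^d$ is a bounded domain, $u$ is a control, and we allow the state $y$ to be vector-valued. The nonlinearity is the \emph{canonical smoothing} of a ReLU network $\cN$. This means that all weights and biases are retained, and that the activation $\sigma(t)=\max(t,0)$ is replaced by a $C^1$ function $\sigma_\eps(t)=\eps\phi(t/\eps)$. We call $\phi$ the \emph{profile} of the smoothing.

Dong, Hinterm\"uller and Papafitsoros \cite{DHP} discovered that $\cN_\eps$ may fail to be monotone in $y$ although $\cN$ is, and that the defect in the slope need not vanish with $\eps$. Uniqueness for \eqref{E} is then no longer guaranteed. They contrast this with the convolution $\rho_\eps*\cN$, which preserves monotonicity but need not be a neural network \cite[Section 3]{DHP}. They connect the two operations for one input and one hidden layer \cite[Proposition 2.8]{DHP}, by a computation which applies once the inner weights are normalized to $\pm1$.

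Their counterexamples are unfavourable representations of harmless functions, such as the zero function. A continuous piecewise affine (CPWA) map has many representations, and each has its own canonical smoothing. This suggests the following question.

\medskip
\noindent\emph{Given a profile $\phi$, is there a probability density $\rho$ on $\R^k$ such that every CPWA map $F$ on $\R^k$ is realized by some ReLU network with $\cN_\eps=\rho_\eps*F$ for all small $\eps$?}
\medskip

If so, we call $\phi$ \emph{mollifying in dimension $k$}. There are two difficulties. Near a point where several kinks meet, $\rho*F$ involves integrals over moving polyhedral cones, while $\cN_\eps$ is a finite superposition of one univariate function. Moreover, the parameters of $\cN$ may not depend on $\eps$.

For the monotonicity of a scalar function alone there is a simpler remedy, in the spirit of min--max networks \cite{Sill}. One uses a max--min representation \cite{Ov} and notes that $a+\sigma_\eps(b-a)$ is nondecreasing in $a$ and $b$. This treats the components of a map separately, so it gives no control of the monotonicity or the gradient structure of a vector field. An exact mollification preserves these and every other closed convex constraint on the Jacobian at once.

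We answer the question for all piecewise polynomial profiles, which include the quadratic and the quartic one used in \cite{DHP}, and for the two $C^\infty$ profiles named there.
\begin{enumerate}
\item Every piecewise polynomial profile is mollifying in every dimension (Theorem \ref{thm:main}). For a map $\R^k\to\R^m$ with $n$ affine pieces, $O(\log k)$ layers and $Cmn^{k+1}$ neurons suffice, where $C$ depends on $k$ and the degree of the profile. Logarithmic depth is necessary (Proposition \ref{prop:depth}).
\item The Softplus profile is not mollifying in any dimension $k\ge2$ (Theorem \ref{thm:softplus}).
\item Neither is the profile obtained from the standard mollifier, which is the favourable one in \cite[Proposition 2.8]{DHP}. Here a single monotone gradient field, the projection onto a planar wedge, loses its gradient structure in every representation (Theorem \ref{thm:bump} and Corollary \ref{cor:wedge}).
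\end{enumerate}

Without any requirement on the smoothing, CPWA functions have representations of logarithmic depth \cite{WS,ABMM} and size $O(n^{k+1})$; see \cite[Theorem 8.1]{BGH}. Thus in fixed dimension our size bound has the same order. It was recently proved that two hidden layers always suffice \cite{BHRSY}, and Proposition \ref{prop:depth} shows that this collapse does not extend to the representations sought here.

The closest results to (1) concern exact representations of splines. Products and tensor product splines can be computed with rectified powers \cite{LTY,BNPS}. Lagrange finite elements on general meshes are networks in $\sigma$ and $\sigma^2$ \cite{HX}; see \cite{HJX,PP} for recent work on the required depth. Every spline on a hyperplane partition is a max--min of polynomials \cite{LL}. The constructions in \cite{HX,LL} use the nonsmooth maximum, which is not available in $\cN_\eps$. In addition, our activation has only linear growth, and one set of parameters has to produce a whole family of functions.

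Concerning (2) and (3), smoothing a single activation or a single maximum by convolution is classical \cite{BR}. Saremi \cite{Sar} argued that a deep network can be a gradient field only under severe restrictions on its weights. Taken together, (1) and (3) show that the validity of such a principle depends on the activation.

\subsection{Structure of the paper}
Section \ref{sec:def} collects the definitions and two facts about maxima. In Section \ref{sec:spline} we construct the networks for piecewise polynomial profiles. Section \ref{sec:obs} contains the two obstructions. In Section \ref{sec:pde} we return to \eqref{E} and to the approximate directional derivatives of \cite{DHP}.

\section{Networks, profiles and kernels}\label{sec:def}

\subsection{Definitions}
A \emph{ReLU network} with $L$ hidden layers is a list of affine maps $A_0,\dots,A_L$. The function that it realizes and its canonical smoothing are
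\[
\cN=A_L\circ\sigma\circ\dots\circ\sigma\circ A_0,\qquad
\cN_\eps=A_L\circ\sigma_\eps\circ\dots\circ\sigma_\eps\circ A_0,
\]
where the activations act componentwise. As in \cite{DHP}, there are no connections that skip a layer. A map is \emph{CPWA with $n$ pieces} if it is continuous and agrees at each point with one of $n$ given affine maps. We write $t_+=\max(t,0)$.

\begin{definition}
A \emph{profile} is a nonnegative convex function $\phi\in C^1(\R)$ such that $\phi-\sigma$ is bounded. It is a \emph{spline profile of degree $q$} if it consists of finitely many polynomial pieces whose largest degree is $q$. A \emph{kernel} is a probability density $\rho$ on $\R^k$ with finite first moment, and $\rho_\eps=\eps^{-k}\rho(\cdot/\eps)$.
\end{definition}

Every profile satisfies $0\le\phi'\le1$, and induction over the layers gives $\|\cN_\eps-\cN\|_\infty\le C\eps$, as in \cite[Proposition 2.6]{DHP}. The examples from \cite{DHP} are the following:
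\begin{itemize}
\item the quadratic profile, equal to $\frac12(t+\frac12)^2$ for $|t|\le\frac12$ and to $\sigma$ elsewhere;
\item the quartic profile, equal to $0$, $t^3-\frac12t^4$ and $t-\frac12$ on $(-\infty,0]$, $[0,1]$ and $[1,\infty)$;
\item the Softplus profile $\log(1+e^t)$;
\item the profile $\eta*\sigma$, where $\eta(t)=c\,e^{-1/(1-t^2)}$ for $|t|<1$ is the standard mollifier.
\end{itemize}

It is convenient to have a more flexible model as well. A \emph{circuit} is a finite list of neurons $h_v=\phi(z_v)$, where $z_v$ is an affine function of the input and of the earlier neurons. Its output is an affine function of the input and of all neurons. Inputs have \emph{level} $0$, and the level of a neuron exceeds by one the largest level that enters $z_v$ with nonzero weight. The \emph{depth} is the largest level. Note that
\begin{equation}\label{rescale}
x\mapsto\eps^{-1}\cN_\eps(\eps x)
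\end{equation}
is a circuit which has the weights of $\cN$, and whose biases are those of $\cN$ divided by $\eps$.

\subsection{Two facts about maxima}
The first fact is a form of the theorem of Wang and Sun \cite{WS}. We recall the argument, since we need linear independence and a count.

\begin{lemma}\label{lem:WS}
A CPWA function $f:\R^k\to\R$ with $n$ pieces is the sum of an affine function and a linear combination of at most $n^{k+1}$ translates of functions
\begin{equation}\label{M}
M(x)=\max(0,a_1\cdot x,\dots,a_j\cdot x),\qquad a_1,\dots,a_j\text{ linearly independent}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell_1,\dots,\ell_n$ be the pieces and $M_S=\max_{i\in S}\ell_i$. By \cite{Ov}, $f$ is a minimum of functions $M_S$. The identity $\min_{i\in J}b_i=\sum_{\emptyset\ne I\subset J}(-1)^{|I|+1}\max_{i\in I}b_i$ turns it into a linear combination of such functions.

Suppose that the gradients of $(\ell_i)_{i\in S}$ are affinely dependent. Then there are disjoint nonempty sets $I,J\subset S$ such that a convex combination of $(\ell_i)_{i\in I}$ exceeds a convex combination of $(\ell_i)_{i\in J}$ by a nonnegative constant. Hence $M_{S\setminus J}\ge\min_{i\in J}\ell_i$, that is, $M_{S\setminus J}=\min_{i\in J}M_{(S\setminus J)\cup\{i\}}$. The same identity now expresses $M_S$ through smaller sets.

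We are left with sets $S$ whose gradients are affinely independent. They have at most $k+1$ elements, so there are at most $n^{k+1}$ of them. For each one, the functions $\ell_i$, $i\in S$, agree at some point $z$, and subtracting one of them from $M_S$ leaves a function $M(\cdot-z)$.
\end{proof}

The second fact recovers a kernel from one convolution. Let $M_k(x)=\max(0,x_1,\dots,x_k)$. Then $1-(\partial_1+\dots+\partial_k)M_k$ is the characteristic function of the negative orthant. Therefore every kernel satisfies, in the sense of distributions,
\begin{equation}\label{recover}
\partial_1\cdots\partial_k(\partial_1+\dots+\partial_k)(\rho*M_k)=(-1)^{k+1}\rho .
\end{equation}

\section{Exact mollification for spline profiles}\label{sec:spline}

\subsection{The main result}
Throughout this section $\phi$ is a spline profile of degree $q$. Necessarily $q\ge2$, and there are constants $\tau>0$ and $c_\pm$ with
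\begin{equation}\label{tails}
\phi(t)=c_-\quad\text{for }t\le-\tau,\qquad \phi(t)=t+c_+\quad\text{for }t\ge\tau .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\rho$ be the $(kq-1)$-fold convolution power of the characteristic function of $[-\frac12,\frac12]^k$. Every CPWA map $F:\R^k\to\R^m$ with $n$ pieces is realized by a ReLU network $\cN$ such that
\[
\cN_\eps(x)=(\rho_\eps*F)(x)\qquad\text{for all }x\in\R^k\text{ and all }0<\eps\le1 .
\]
The network has at most $6\log_2k+2\log_2q+10$ hidden layers and at most $C(k,q)\,m\,n^{k+1}$ neurons.
\end{theorem}

In particular, if the Jacobian of $F$ lies almost everywhere in a closed convex set of matrices, then so does the Jacobian of $\cN_\eps$.

The proof has three parts. We write $\rho*M$, for $M$ as in \eqref{M}, as a polynomial in the coordinates and in truncated powers of affine functions. We then compute it by a circuit on all of $\R^k$, although we can multiply only bounded quantities. Finally we convert the circuit into a network which measures $\eps$ with its own neurons.

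\subsection{Splines as polynomials in truncated powers}
Consider hyperplanes $H_i=\{\ell_i=0\}$, $i=1,\dots,N$, which we call \emph{walls}. The components of their complement are the \emph{chambers}. Let $V$ be the space of functions on this complement which are polynomial on each chamber. A \emph{spline} is a continuous function on $\R^k$ whose restriction lies in $V$.

For $z\in\R^k$ and $s\in V$, the \emph{localization} $\Lambda_zs\in V$ is the function which agrees with $s$ near $z$ and is polynomial on each chamber defined by the walls through $z$ alone. The map $\Lambda_z$ is linear and multiplicative, it fixes polynomials, and it does not raise the degree.

If $s$ is a spline of class $C^r$, then so are $\Lambda_zs$ and its homogeneous components with respect to $z$. To see this, take $z=0$. Each component is a linear combination of dilates of $\Lambda_0s$. Hence it is $C^r$ near $0$, and by homogeneity it is $C^r$ everywhere.

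The next lemma uses the filtration of Varchenko and Gelfand \cite{VG}.

\begin{lemma}\label{lem:local}
Let $U\subset\R^k$ be nonempty, open and convex. On $U$, every $s\in V$ equals a linear combination of functions $\Lambda_{z_1}\cdots\Lambda_{z_j}s$ with $j\ge1$ and $z_i\in U$. The number of terms is bounded in terms of $N$.
\end{lemma}
\begin{proof}
For $z\in U$ the function $\Lambda_zs$ depends only on $s|_U$, so $\Lambda_z$ acts on $V|_U$. Let $\theta_i$ be the characteristic function of $\{\ell_i>0\}$, and put $\theta_S=\prod_{i\in S}\theta_i$ and $X_S=\bigcap_{i\in S}H_i$. Let $V_j\subset V|_U$ be spanned by the functions $p\,\theta_S$ with $p$ a polynomial and $|S|\le j$. Then $V_{-1}=0$ and $V_N=V|_U$.

We have $\Lambda_z\theta_i=\theta_i$ if $z\in H_i$, and otherwise $\Lambda_z\theta_i$ is constant. Thus $\Lambda_z$ preserves each $V_j$. For $|S|=j$ and modulo $V_{j-1}$, it fixes $p\,\theta_S$ if $z\in X_S$ and annihilates it otherwise.

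If $X_S\cap U=\emptyset$, then some combination $\sum_{i\in S}c_i\ell_i$ is positive on $U$. Indeed, either $X_S$ is empty and the constant $1$ is such a combination, or $X_S$ lies in a hyperplane that misses $U$. Consequently $\prod_{c_i>0}(1-\theta_i)\prod_{c_i\le0}\theta_i=0$ on $U$, which shows that $\theta_S\in V_{|S|-1}$.

For every other set $S$, including the empty one, choose $z_S\in X_S\cap U$. Let $\Pi$ be the product of the operators $\mathrm{Id}-\Lambda_{z_S}$, taken in any order. By the above, $\Pi V_j\subset V_{j-1}$. Hence $\Pi^{N+1}s=0$ on $U$, and we expand this identity.
\end{proof}

Let $\cR_D$ be the span of the functions $x^\alpha\prod_{i=1}^j(\lambda_i(x))_+^q$, where the $\lambda_i$ are arbitrary affine functions and $|\alpha|+jq\le D$. This space is invariant under affine changes of coordinates.

\begin{proposition}\label{prop:trunc}
Every spline on $\R^k$ of class $C^{kq-1}$ and degree at most $D$ lies in $\cR_D$. The number of terms needed is bounded in terms of $k$, $q$, $D$ and the number of walls.
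\end{proposition}
\begin{proof}
We use induction on $k$. For $k=1$, the difference of the two pieces at a knot $t_0$ is divisible by $(t-t_0)^q$, which gives the claim.

Let $k\ge2$. By Lemma \ref{lem:local} with $U=\R^k$ and a translation, we may assume that all walls pass through $0$ and that the spline $s$ is positively homogeneous of degree $j\le D$. If $j<q$, then the derivatives of $s$ of order $j$ are continuous and homogeneous of degree $0$, so $s$ is a polynomial. If $j\ge q$, we differentiate $s(tx)=t^js(x)$ $q$ times at $t=1$ and obtain
\begin{equation}\label{euler}
\binom jq\,s(x)=\sum_{|\alpha|=q}\frac{x^\alpha}{\alpha!}\,\partial^\alpha s(x).
\end{equation}
Fix $w=\partial^\alpha s$. It is a spline of class $C^{(k-1)q-1}$ and degree at most $j-q$.

Consider $\tilde w=\Lambda_{z_1}\cdots\Lambda_{z_l}w$ with $z_1\neq0$. All its walls contain the line $\R z_1$. In linear coordinates $(x',t)$ in which this line is the $t$-axis, we have $\tilde w=\sum_it^iw_i(x')$. Each $w_i$ is a linear combination of restrictions $\tilde w(\cdot,t)$. It is therefore a spline on $\R^{k-1}$ of class $C^{(k-1)q-1}$, and its degree is at most $j-q-i$. By induction, $\tilde w\in\cR_{j-q}$.

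Now let $\lambda\ne0$ be a linear form. The half-space $U=\{\lambda>0\}$ does not contain $0$, so by Lemma \ref{lem:local} the function $w$ agrees on $U$ with an element of $\cR_{j-q}$. Hence $\lambda_+^qw\in\cR_j$, and therefore
\[
\lambda^qw=\lambda_+^qw+(-1)^q(-\lambda)_+^qw\in\cR_j .
\]
The powers $\lambda^q$ span the homogeneous polynomials of degree $q$. Thus $x^\alpha w\in\cR_j$, and \eqref{euler} gives $s\in\cR_j$. In each step the number of terms is bounded in terms of the stated quantities.
\end{proof}

\subsection{Construction of the network}

\begin{lemma}\label{lem:circuit}
Let $\rho$ be as in Theorem \ref{thm:main} and $M$ as in \eqref{M}. Then $g=\rho*M$ is computed on all of $\R^k$ by a circuit of depth at most $3\log_2k+\log_2q+4$ with at most $C(k,q)$ neurons.
\end{lemma}
\begin{proof}
\emph{Step 1: $g$ is a smooth spline.} Let $I_is(x)=\int_{-1/2}^{1/2}s(x+te_i)\,dt$ for a spline $s$. For a wall $H$ not parallel to $e_i$, let $t_H(x)$ be the affine function with $x+t_H(x)e_i\in H$. Then $I_is$ is polynomial wherever the order of the numbers $t_H(x)$ and $\pm\frac12$ is constant and $x$ stays on one side of each wall parallel to $e_i$. So $I_is$ is a spline whose degree is larger by at most one, and whose number of walls is bounded in terms of that of $s$.

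Moreover, $I_1\cdots I_k$ maps $C^r$ to $C^{r+1}$. Hence $g=(I_1\cdots I_k)^{kq-1}M$ is a spline of class $C^{kq-1}$ and degree at most $k(kq-1)+1\le k^2q$. By Proposition \ref{prop:trunc}, $g$ is a linear combination of at most $C(k,q)$ products. Each product has at most $k^2q$ factors, and these are coordinates or functions $\lambda_+^q$.

\emph{Step 2: bounded inputs.} Let $t_0$ be the left endpoint of the leftmost piece of $\phi$ of degree $q$, and let $\gamma$ be the leading coefficient of that piece. For small $|t|$,
\[
\sum_{i=0}^q(-1)^{q-i}\binom qi\phi(t_0+it)=q!\,\gamma\,t_+^q .
\]
After scaling, a circuit of depth one computes $t_+^q$ on any prescribed bounded interval. The same is then true for $t^q$, and for $t^2$, which is a linear combination of the $(t+i)^q$, $0\le i\le q$. By polarization it is true for the product of two bounded numbers. Only the weights depend on the bounds. Thus on any bounded set $g$ is computed by a circuit of depth $1+\lceil\log_2(k^2q)\rceil$ with at most $C(k,q)$ neurons.

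\emph{Step 3: reduction to bounded inputs.} Put $a_0=0$. A binary tree of operations $(a,b)\mapsto a+\phi(b-a)$ gives a circuit $\mu$ of depth at most $\lceil\log_2(k+1)\rceil$ with $|\mu-M|\le C_0$ on $\R^k$. Let $Z$ bound all $|a_i\cdot\xi|$ for $\xi\in\operatorname{supp}\rho$, and set $R=C_0+2Z$. For a suitable constant, the function
\[
\chi(t)=\phi(t+R+\tau)-\phi(t-R-\tau)-\mathrm{const}
\]
equals $t$ on $[-R,R]$. It is bounded, and it is nondecreasing by convexity.

Let $v_i=a_i\cdot x-\mu(x)$ for $0\le i\le j$. Then $\max_iv_i\in[-C_0,C_0]$, and $\chi(v_i)=v_i$ unless both numbers are at most $-R$. For $\xi\in\operatorname{supp}\rho$ it follows that
\[
\max_i(v_i-a_i\cdot\xi)=\max_i(\chi(v_i)-a_i\cdot\xi).
\]
Indeed, the altered entries are at most $-C_0-Z$ on both sides, and the entry with the largest $v_i$ is at least $-C_0-Z$.

By linear independence there is a point $x^*$, depending linearly on the numbers $\chi(v_i)$, with $a_i\cdot x^*=\chi(v_i)-\chi(v_0)$ for all $i$. Integrating the last identity against $\rho$ yields
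\[
g(x)=\mu(x)+\chi(v_0)+g(x^*).
\]
As $x$ ranges over $\R^k$, the point $x^*$ stays in a bounded set, so Step 2 computes $g(x^*)$. The total depth is at most $\lceil\log_2(k+1)\rceil+2+\lceil\log_2(k^2q)\rceil$, which is within the stated bound.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $g$ be computed on $\R^k$ by a circuit of depth at most $L$ with $S$ neurons. Then there is a ReLU network with $2L+2$ hidden layers and $O((S+k)(L+1))$ neurons such that $\cN_\eps(x)=\eps g(x/\eps)$ for all $x\in\R^k$ and $0<\eps\le1$.
\end{lemma}
\begin{proof}
If $h_v=\phi(a_v\cdot x+\sum_wa_{vw}h_w+b_v)$, then the functions $h_v^\eps(x)=\eps h_v(x/\eps)$ satisfy
\begin{equation}\label{hom}
h_v^\eps=\sigma_\eps\Big(a_v\cdot x+\sum_wa_{vw}h_w^\eps+b_v\eps\Big).
\end{equation}
Likewise $\eps g(x/\eps)$ is a fixed linear function of $x$, the $h_v^\eps$ and $\eps$. We therefore have to generate the number $\eps$ and to carry unbounded values through the layers without error.

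For the first task, \eqref{tails} gives, for $0<\eps\le1$,
\begin{equation}\label{sense}
2\sigma_\eps(0)-\sigma_\eps(-\tau)-\sigma_\eps(\tau)+\tau=\eps\Big(\int_{-\tau}^0\phi'\,dt+\int_0^\tau(1-\phi')\,dt\Big).
\end{equation}
The bracket is positive because $0\le\phi'\le1$ and $\phi'$ is continuous at $0$. So three neurons with constant input produce $\eps$.

For the second task, given $t\in\R$, we compute in one layer
\[
u_\pm=\sigma_\eps(2\tau\pm t)-\sigma_\eps(2\tau),\qquad
c=\sigma_\eps(t+2\tau)-\sigma_\eps(t-2\tau)-\sigma_\eps(2\tau)+\sigma_\eps(-2\tau).
\]
If $\pm t\ge-\tau$, then $u_\pm=\pm t$, and otherwise $u_\pm\le-\tau$. In both cases $\sigma_\eps(u_\pm)=\sigma_\eps(\pm t)$. Next, $c$ is a nondecreasing function of $t$ which equals $t$ on $[-\tau,\tau]$ and satisfies $|c|\le4\tau$. The function $\sigma_\eps(t)-\sigma_\eps(-t)-t$ is constant on $[\tau,\infty)$ and on $(-\infty,-\tau]$, so it has the same value at $t$ and at $c$. Hence
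\begin{gather*}
\sigma_\eps(t)=\sigma_\eps(u_+),\\
t=\sigma_\eps(u_+)-\sigma_\eps(u_-)-\sigma_\eps(c)+\sigma_\eps(-c)+\sigma_\eps(c+5\tau)-\sigma_\eps(5\tau).
\end{gather*}
Thus a block of two hidden layers, with parameters independent of $\eps$, maps $t$ to $(t,\sigma_\eps(t))$. We use one block to pass from $x$ to $(x,\eps)$. We then use one block for each level of \eqref{hom}, carrying all earlier values along.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We decompose each component of $F$ by Lemma \ref{lem:WS}. Since $\rho$ is even, convolution with $\rho_\eps$ leaves the affine part unchanged, and this part can be carried by the blocks just constructed. Since $M$ is positively homogeneous, $\rho_\eps*M=\eps g(\cdot/\eps)$ with $g=\rho*M$. Lemmas \ref{lem:circuit} and \ref{lem:transfer} provide a network for this function, and a translation only changes the biases of its first layer.

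We place these networks in parallel, all with the same number of layers, and form the required linear combinations. This gives $\cN_\eps=\rho_\eps*F$ with the stated bounds. Letting $\eps\to0$ shows that $\cN$ realizes $F$.
\end{proof}

\subsection{Necessity of logarithmic depth}

\begin{proposition}\label{prop:depth}
If $\cN_\eps=\kappa*M_k$ for some $\eps>0$ and some kernel $\kappa$, then $\cN$ has at least $\log_q(k+1)$ hidden layers.
\end{proposition}
\begin{proof}
With $L$ hidden layers, $\cN_\eps$ agrees at each point with one of finitely many polynomials of degree at most $q^L$. Outside the closed null set where two distinct ones take the same value, continuity shows that $\cN_\eps$ is locally a single such polynomial. If $q^L\le k$, then \eqref{recover} gives $\kappa=0$ almost everywhere, which is impossible.
\end{proof}

\section{Obstructions for two infinitely differentiable profiles}\label{sec:obs}

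Both profiles considered in this section satisfy $\phi=\phi''*\sigma$ with an even kernel $\phi''$. They are therefore mollifying in dimension one, where it suffices to use one hidden layer with inner weights $\pm1$. We show that this fails from dimension two on.

\subsection{The Softplus profile}

\begin{theorem}\label{thm:softplus}
Let $\phi(t)=\log(1+e^t)$, let $k\ge2$, and let $\rho$ be any kernel on $\R^k$. Then there are orthonormal vectors $a_1,a_2$ such that $F(x)=\max(0,a_1\cdot x,a_2\cdot x)$ satisfies $\cN_\eps\ne\rho_\eps*F$ for every ReLU network $\cN$ and every $\eps>0$.
\end{theorem}
\begin{proof}
We take $a_1,a_2$ in a fixed coordinate plane, restrict to that plane and replace $\rho$ by its marginal. So we may assume $k=2$. If the claim fails, then by \eqref{rescale} the function $\rho*F$ is a circuit for every orthonormal pair.

We first describe circuits at infinity. Let $N$ be a circuit and $K$ a nonempty open convex cone. We claim that there is a nonempty open convex subcone $K'$ such that, on a translate of $K'$,
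\begin{equation}\label{expansion}
N(x)=\lambda\cdot x+G(e^{\gamma_1\cdot x},\dots,e^{\gamma_l\cdot x})=\lambda\cdot x+\sum_\alpha d_\alpha e^{\alpha\cdot x}.
\end{equation}
Here $\gamma_i\cdot x<0$ on $K'$, the function $G$ is a power series converging near $0$, and $\alpha$ runs over the nonnegative integer combinations of the $\gamma_i$. By moving the translate further into $K'$ we can make all arguments of $G$ uniformly small.

The form \eqref{expansion} survives passage to subcones and affine combinations. So it suffices to consider $\phi(z)$ for $z=\lambda\cdot x+G$. If $\lambda=0$, then $\phi(G)$ is again a convergent power series. Otherwise we shrink the cone so that $\lambda\cdot x$ has a strict sign on it. If this sign is negative or positive, respectively, we write
\[
\phi(z)=\log(1+e^{\lambda\cdot x}e^{G})\qquad\text{or}\qquad\phi(z)=z+\log(1+e^{-\lambda\cdot x}e^{-G}).
\]
This proves the claim.

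Such series may be differentiated termwise, and their coefficients are unique. For the latter, restrict the difference of two series to a ray whose direction $v$ lies in the cone and separates the countably many exponents. Only finitely many of the numbers $\alpha\cdot v$ exceed any given bound. Hence the largest one with a nonzero coefficient would dominate along the ray.

We apply this first to $N=\rho*M_2$. By \eqref{recover}, $\rho$ agrees almost everywhere with the real analytic function $-\partial_1\partial_2(\partial_1+\partial_2)N$, which cannot vanish on an open set. So on a translate of some cone $K'$ this function equals $\sum_\alpha c_\alpha e^{\alpha\cdot x}$, with $c_\beta\ne0$ for some $\beta$.

Now choose a positively oriented orthonormal pair with $a_1\cdot\beta=0$, and expand the circuit $\rho*F$ as in \eqref{expansion} on a subcone of $K'$. The rotated form of \eqref{recover} reads $\rho=-\partial_{a_1}\partial_{a_2}(\partial_{a_1}+\partial_{a_2})(\rho*F)$. Comparing coefficients gives
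\[
c_\beta=-(a_1\cdot\beta)(a_2\cdot\beta)\big((a_1+a_2)\cdot\beta\big)\,d_\beta=0,
\]
where $d_\beta=0$ if the exponent $\beta$ does not occur. This is a contradiction.
\end{proof}

\begin{remark}
The function $F$ in Theorem \ref{thm:softplus} has to depend on the kernel. Indeed, $\phi(x_1+\phi(x_2-x_1))=\log(1+e^{x_1}+e^{x_2})$ is a convolution of $M_2$, by the classical formula for maxima with Gumbel noise; see \cite{BR}.
\end{remark}

\subsection{The profile of the standard mollifier}
In this subsection $\phi=\eta*\sigma$. Thus $\phi\in C^\infty(\R)$, $\phi=\sigma$ outside $(-1,1)$, and $\phi(-t)=\phi(t)-t$. On $(-1,1)$ we have $\phi''=c\,e^{\psi}$ with $\psi(t)=-1/(1-t^2)$.

We call a circuit \emph{reduced} on a connected open set if, on that set, every $z_v$ is nonconstant with values in $(-1,1)$, and $z_v\not\equiv\pm z_w$ for $v\ne w$. All its neurons are then real analytic. Similar nondegeneracy conditions are used in the study of identifiability \cite{VB}.

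We need the Kolchin--Ostrowski theorem \cite{Kol} in the following form. Let $E$ be a field of meromorphic functions on an interval which contains $\C$ and is closed under differentiation. Let $y_i$ and $u_i\not\equiv0$ be finitely many meromorphic functions on that interval.
\begin{enumerate}
\item[(a)] If $y_i'\in E$ and the $y_i$ are algebraically dependent over $E$, then a nontrivial $\C$-linear combination of them lies in $E$.
\item[(b)] If $u_i'/u_i\in E$ and the $u_i$ are algebraically dependent over $E$, then $\prod_iu_i^{n_i}\in E$ for some integers $n_i$, not all zero.
\end{enumerate}
The analysis of poles below follows the pattern of Liouville's theory of integration; see \cite{Ros}.

\begin{lemma}\label{lem:indep}
For a circuit with one input $t$ which is reduced on an interval, the functions $s_v=\phi'(z_v)$ are algebraically independent over $\C$.
\end{lemma}
\begin{proof}
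Put $r_v=e^{\psi(z_v)}$. Let $B_0=\{t\}$, and let $B_j$ be the family of neurons $h_v$ of level $j$. Define fields
\[
K_0=\C,\qquad E_j=K_j(B_j),\qquad K_{j+1}=E_j\big(r_v,s_v:\ v\text{ of level }j+1\big).
\]
They are closed under differentiation, and the derivatives of the members of $B_j$ lie in $K_j$. Assume that $B_j$ is algebraically independent over $K_j$, as is true for $j=0$, and write $E=E_j$. We show:
\begin{equation}\label{claim}
\text{the }s_v,h_v\text{ of level }j+1\text{ are algebraically independent over }E(r_v:\ v\text{ of level }j+1).
\end{equation}
This propagates the assumption to $j+1$. It also proves the lemma, because the $s_w$ of lower levels lie in $E$. From now on, $v$ has level $j+1$.

\emph{Step 1: poles.} The function $z=z_v$ is the sum of an element of $K_j$ and a nontrivial linear combination of $B_j$ with constant coefficients. Remove from $B_j$ one member that occurs in this combination, and let $L$ be the field generated by $K_j$ and the remaining members. Then $L$ is closed under differentiation, $E=L(z)$, $z$ is transcendental over $L$, and $0\ne z'\in L$.

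If $P\in L[z]$ is monic and irreducible, then the derivative $P'$ with respect to $t$ is a polynomial in $z$ of smaller degree. It is nonzero, since $P\notin\C$. Hence differentiation raises the order of each pole of an element of $L(z)$ by exactly one, and logarithmic derivatives have at most simple poles.

\emph{Step 2: exponentials.} Let $g\ne0$ be an integer combination of the functions $\psi(z_v)$. It is a linear combination of the fractions $1/(1\pm z_v)$, whose denominators have degree one in the polynomial ring $K_j[B_j]$. After proportional denominators are collected, at least one fraction survives. So $g$ has a simple pole as an element of one of the fields $L(z_v)$, and $g'$ has a double pole. By Step 1, $e^g\notin E$.

Let $g_1,\dots,g_l$ be a basis of the additive group generated by the $\psi(z_v)$. By (b), the functions $u_i=e^{g_i}$ are algebraically independent over $E$. The $r_v$ are Laurent monomials in the $u_i$ and generate the same field $E(u)$. They are pairwise distinct, since $z_v^2\not\equiv z_w^2$.

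\emph{Step 3: primitives.} The derivatives of $s_v$ and of $z_vs_v-h_v$ are $cz_v'r_v$ and $cz_vz_v'r_v$. If \eqref{claim} fails, then (a) gives $Y\in E(u)$ and constants $a_v,b_v$, not all zero, with
\[
Y'=\sum_v(a_v+b_vz_v)z_v'\,r_v .
\]
We expand $Y$ as an iterated Laurent series in $u_1,\dots,u_l$ with coefficients in $E$. Differentiation acts termwise and maps each $Eu^\alpha$ into itself. Choose $v$ with $(a,b)=(a_v,b_v)\ne0$, and put $z=z_v$. The coefficient $y\in L(z)$ of the monomial $r_v$ in $Y$ then satisfies
\begin{equation}\label{risch}
y'+\psi'(z)z'y=(a+bz)z',\qquad\text{where }\psi'(z)=-\frac{2z}{(1-z^2)^2}.
\end{equation}

Clearly $y\neq0$. A pole of $y$ of order $i$ would give the left-hand side a pole of order $i+2$ if it lies at $z=\pm1$, and of order $i+1$ otherwise. So $y$ is a polynomial in $z$. By \eqref{risch}, $\psi'(z)y$ is then a polynomial too, so $(1-z^2)^2$ divides $y$. Write $y=\sum_{i\le p}y_iz^i$ with $y_i\in L$, $y_p\ne0$ and $p\ge4$. Equation \eqref{risch} becomes
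\[
\sum_iy_i'z^i=z'\Big(a+bz-\sum_iiy_iz^{i-1}-\psi'(z)y\Big).
\]
Since $\psi'(z)=O(z^{-3})$ at infinity, the coefficient of $z^i$ in the bracket is an affine function of $y_{i+1},\dots,y_p$ with coefficients in $\C$. If these $y_{i+1},\dots,y_p$ are constants, then $y_i'=\gamma z'$ with $\gamma\in\C$, so $y_i-\gamma z\in\C$. As $z\notin L$, this forces $\gamma=0$ and $y_i\in\C$. By downward induction the bracket vanishes. But its coefficient of $z^{p-1}$ is $-py_p\ne0$. This contradiction proves \eqref{claim}.
\end{proof}

\begin{theorem}\label{thm:bump}
Let $\phi=\eta*\sigma$, and let the ReLU network $\cN$ realize $F:\R^2\to\R^2$. If $\cN_\eps$ is a gradient field for a sequence of values $\eps\to0$, then $F$ is realizable with one hidden layer.
\end{theorem}
\begin{proof}
Fix such an $\eps$ and let $N$ be the circuit \eqref{rescale}, which is curl-free. Outside the nowhere dense boundaries of the open sets $\{z_v<1\}$ and $\{z_v>-1\}$, every point lies in a disc $U$ on which each $z_v$ stays in one of $(-\infty,-1]$, $(-1,1)$ and $[1,\infty)$.

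On $U$ we eliminate neurons as follows. In the two outer ranges we replace $h_v$ by $0$ or $z_v$. If $z_v$ is constant, we absorb $h_v$ into the biases. If $z_v\equiv z_w$ or $z_v\equiv-z_w$ for an earlier neuron $w$, we replace $h_v$ by $h_w$ or $h_w-z_w$. The result is a reduced circuit
\[
N(x)=Ax+b+\sum_v\mu_v\,\phi(z_v(x)),\qquad x\in U.
\]
There are only finitely many possible sequences of eliminations, and their effect on the weights does not depend on the biases. So the vectors $\mu_v\in\R^2$ belong to a finite set $W$ that is independent of $U$ and $\eps$.

Let $v$ be the last neuron and $J=\det(\nabla z_v,\mu_v)$. By the chain rule, $0=\operatorname{curl}N=J\,s_v+J_0$, where $J$ and $J_0$ are polynomials in the earlier $s_w$. If $J\not\equiv0$, then by analyticity there is a segment on which the circuit is still reduced and $J\not\equiv0$. This contradicts Lemma \ref{lem:indep}. Hence $J\equiv0$. So the term $\mu_v\phi(z_v)$ is curl-free and is constant in the direction $\mu_v^\perp$. We subtract it and repeat the argument with the preceding neuron.

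It follows that $P(\partial)N=0$ on $U$, where
\[
P(\xi)=\xi_1^2\prod_{\mu\in W\setminus\{0\}}(\mu^\perp\cdot\xi).
\]
The discs $U$ cover a dense set and $N\in C^\infty$, so $P(\partial)N=0$ on $\R^2$. Since $P$ is homogeneous, $P(\partial)\cN_\eps=0$. Letting $\eps\to0$ gives $P(\partial)F=0$ in the sense of distributions.

Let $f$ be a component of $F$ and $z\in\R^2$. The directional derivative $f'(z;\cdot)$ is a locally uniform limit of rescalings of $f$, so $P(\partial)$ annihilates it as well. Its Laplacian is a sum of length measures on finitely many rays $\R_+\omega_i$, $|\omega_i|=1$, weighted by the jumps $c_i$ of the normal derivative. Away from finitely many lines, the Fourier transform of this measure is a nonzero constant multiple of $\sum_ic_i/(\omega_i\cdot\xi)$. It is supported in $\{P=0\}$, so this rational function vanishes. Hence opposite rays carry equal jumps.

As $z$ was arbitrary, the jump of the normal derivative of $f$ is constant along each line that contains a kink. Subtracting one multiple of $\sigma(\ell)$ for each such line $\{\ell=0\}$ leaves an affine function.
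\end{proof}

\begin{corollary}\label{cor:wedge}
Let $\phi=\eta*\sigma$, and let $F$ be the Euclidean projection of $\R^2$ onto $\{0\le x_2\le x_1\}$. For every ReLU network realizing $F$ and all sufficiently small $\eps$, the map $\cN_\eps$ is not a gradient field, and so it is not the convolution of $F$ with any kernel. In particular, $\phi$ is not mollifying in any dimension $k\ge2$.
\end{corollary}
\begin{proof}
The map $F$ is CPWA, and it is the gradient of the convex function $\frac12|F|^2$. So its convolutions are gradient fields. It has a kink along the positive $x_1$-axis and vanishes near the negative one, so it is not realizable with one hidden layer. Now apply Theorem \ref{thm:bump}. For $k>2$, consider $F(x_1,x_2)$ and restrict the network to the first two inputs.
\end{proof}

\section{Implications for learning-informed PDEs}\label{sec:pde}

Let $F:\R^d\times\R^m\to\R^m$ be CPWA and monotone in the state, that is,
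\[
(F(x,y_1)-F(x,y_2))\cdot(y_1-y_2)\ge0\qquad\text{for all }x\in\R^d,\ y_1,y_2\in\R^m .
\]
Let $\phi$ be a spline profile, and let $\cN$ be the network of Theorem \ref{thm:main} with $k=d+m$.

\begin{proposition}
For every $u\in L^2(\Omega)^m$ and $0<\eps\le1$, the system \eqref{E} has exactly one solution $y_\eps\in H_0^1(\Omega)^m$. If $y$ is the solution with $F$ in place of $\cN_\eps$, then $\|y_\eps-y\|_{H^1}\le C\eps$ with $C$ independent of $u$. If every $F(x,\cdot)$ is a gradient field, then every $\cN_\eps(x,\cdot)$ is the gradient of a convex function.
\end{proposition}
\begin{proof}
As an average of translates of $F$, the map $\cN_\eps$ is Lipschitz and monotone in $y$, and it is curl-free in $y$ if $F$ is. This gives the last claim. It also shows that the operator in \eqref{E} is Lipschitz and strongly monotone on $H_0^1(\Omega)^m$, so the Browder--Minty theorem applies. Testing the difference of the two equations with $y_\eps-y$ gives
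\[
\|\nabla(y_\eps-y)\|_{L^2}^2\le\|\cN_\eps-F\|_\infty\|y_\eps-y\|_{L^1},
\]
and the estimate follows from the Poincar\'e inequality.
\end{proof}

The descent method of \cite{DHP} uses a second smoothed object, the approximate directional derivative $\cD_\eps(z;w)$ at a point $z\in\R^k$. It is obtained by propagating the direction $w$ through the linear parts of the layers. A neuron acts as the identity, as zero, or as $\sigma_\eps$, according to whether its argument in the ReLU network at $z$ is positive, negative, or zero. Since $\cD_\eps$ need not be monotone, \cite[Section 4.2]{DHP} assumes uniqueness for the associated equation and imposes a further condition to solve its adjoint. For our representation and, for instance, the quadratic profile, both assumptions can be dropped.

\begin{proposition}
Suppose in addition that $\phi=\sigma$ outside a bounded interval. Then
\[
\cD_\eps(z;\cdot)=\rho_\eps*F'(z;\cdot)\qquad\text{for all }z\in\R^k\text{ and }\eps>0 .
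\]
Consequently, for every measurable $y$ and every $h\in L^2(\Omega)^m$, the equation
\[
-\Delta\zeta+\cD_\eps\big((x,y(x));(0,\zeta(x))\big)=h
\]
has exactly one solution $\zeta\in H_0^1(\Omega)^m$, and the adjoint of its linearization is uniquely solvable.
\end{proposition}
\begin{proof}
Fix $z$ and $w$, and let $\delta>0$ be small. We evaluate $\cN_\delta$ at $z+\delta w$. A neuron whose argument at $z$ is nonzero stays in the range where $\sigma_\delta=\sigma$ is linear. A neuron whose argument at $z$ is zero maps $\delta t$ to $\delta\phi(t)$. Induction over the layers gives $\cN_\delta(z+\delta w)=F(z)+\delta\,\cD_1(z;w)$.

On the other hand, $F$ is CPWA and $\rho$ has compact support. Hence, for small $\delta$,
\[
(\rho_\delta*F)(z+\delta w)=F(z)+\delta\,(\rho*F'(z;\cdot))(w).
\]
Theorem \ref{thm:main} gives the identity for $\eps=1$, and the general case follows from $\cD_\eps(z;w)=\eps\cD_1(z;w/\eps)$.

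The maps $F'(z;\cdot)$ are uniformly Lipschitz and monotone in the state variable, so the same holds for $\cD_\eps(z;\cdot)$. The remaining claims follow from the Browder--Minty and Lax--Milgram theorems.
\end{proof}

\section{Conclusion}
For piecewise polynomial profiles, the loss of structure under canonical smoothing is entirely a matter of representation, since a suitable network mollifies itself exactly. For the Softplus profile no single kernel achieves this in dimension two or higher. For the profile of the standard mollifier, the loss of the gradient structure can be intrinsic to the function.

Theorem \ref{thm:main} is a statement about expressivity rather than a practical algorithm. Its constant $C(k,q)$ is large, its weights depend on the profile and rely on exact cancellations, and the number of pieces can be exponential in the size of a given network. We leave open the classification of all mollifying profiles, and whether for the Softplus profile every CPWA map admits a kernel of its own.

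\end{document}
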